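# A weighted Wolfe lifting for local minimizers of generalized semi-infinite programs with nonconvex lower level problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For generalized semi-infinite programs with convex lower level problems, Diehl, Houska, Stein and Steuermann showed that the complementarity constraint of the Karush-Kuhn-Tucker (KKT) reformulation can be dropped if the duality gap is added to the semi-infinite constraint. Without convexity, their lifting can lose even nondegenerate local minimizers. We show that multiplying the gap by any weight $\nu>1$ repairs this. For tame data, such as analytic or semialgebraic data, every lower level KKT pair locally minimizes the weighted Wolfe dual with primal feasibility constraints. No convexity, constraint qualification or second order condition is needed. Under local boundedness, and for almost every linear perturbation of the upper level objective alone, every local minimizer satisfying two Mangasarian-Fromovitz type conditions lifts to a local minimizer of a smooth finite problem. The reduction ansatz is not assumed. Both statements fail for $\nu=1$, and they fail for general $C^\infty$ data.

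**Keywords** Semi-infinite optimization · Wolfe duality · Lifting approach · Nonconvex lower level problem · Tame optimization

## 1 Introduction

We consider generalized semi-infinite programs

$$\min_x f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\le 0\ \text{for all } y\in Y(x)\},\tag{GSIP}$$

where $Y(x)=\{y\in\mathbb R^m\mid v(x,y)\le 0\}$ and $v=(v_1,\dots,v_s)^\top$. All defining functions are at least twice continuously differentiable. The lower level problem $Q(x)$ is to maximize $g(x,\cdot)$ over $Y(x)$. We write

$$w=-v(x,y),\qquad \Delta=\gamma^\top w,\qquad \mathcal L=g+\Delta$$

for its slack vector, duality gap and Lagrange function, and we put

$$W=\{z=(x,y,\gamma)\mid \nabla_y\mathcal L(z)=0,\ w\ge0,\ \gamma\ge0\}.$$

The classical lifting MPCC replaces the semi-infinite constraint by $z\in W$, $g\le0$, $\Delta=0$. Diehl, Houska, Stein and Steuermann [7] asked whether the degenerate constraint $\Delta=0$ can be skipped. Their problem LWPC requires only $z\in W$ and $g+\Delta\le0$, and it is equivalent to GSIP under lower level convexity.

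In a nonconvex problem, neither lifting can distinguish maximizers of $Q(x)$ from other KKT points. The most one can ask is therefore that the local minimizers of GSIP survive as local minimizers of the lifted problem. This article studies whether the complementarity constraint can still be skipped in that sense.

### 1.1 Existing approaches

The MPCC lifting was developed in [25]. Wolfe duality has since been applied to bilevel programs [6, 18], under convexity or generalized convexity assumptions. Invexity [14] is another global substitute for convexity. Nonconvex lower level problems have been treated by augmented Lagrangians [21] and, in the quadratic case, by semidefinite duality [20]. A survey is given in [8].

Local results usually rest on second order conditions. This holds for local convexification of the Lagrangian [17] and for the exact penalization of complementarity constraints in [1, 22], where the penalty parameter must also exceed a bound that depends on the multipliers. It holds as well for the reduction ansatz [15], which describes $M$ locally by finitely many nondegenerate lower level maximizers. A version of this ansatz is generic at local minimizers if *all* defining functions are perturbed [13]. Such perturbations destroy lower level structure, for example symmetry.

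Perturbations of the objective alone are studied for semialgebraic programs in [3, 11]. We borrow their stratification technique, and our Lemma 4.5 is modeled on the uniform estimates along strata in [4]. The integration along curves in Sect. 3 is the classical route to the Bochnak-Łojasiewicz inequality [2].

### 1.2 Contribution and overview

We replace the constraint $g+\Delta\le0$ by $g+\nu\Delta\le0$. The critical weight turns out to be $\nu=1$, independently of the data, so that LWPC sits exactly on the threshold.

Section 2 shows this under the reduction ansatz, where each $\nu>1$ also restores strict complementarity in the lifted problem. Section 3 proves a local weak duality theorem for arbitrary tame programs (Theorem 3.1), and a converse for analytic convex programs with a compact feasible set and a Slater point (Theorem 3.5).

The main result is Theorem 4.3. For tame data, under local boundedness, and for almost every linear perturbation of $f$, it lifts each local minimizer that satisfies a lower and an upper level constraint qualification. It uses at most $n$ copies of the lower level variables, even if there is a continuum of active indices. Section 5 removes both qualifications, for the closed relaxation of $M$ and a generic right-hand side. Section 6 gives examples, and Sect. 7 concludes.

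To our knowledge, the data independent threshold and the lifting of local minimizers without convexity or second order conditions are new. The results are local. Like MPCC, the lifted problem may have further minimizers that are infeasible for GSIP.

## 2 Weighted lifting in the nondegenerate case

We call $z\in W$ a *KKT triple* if $\Delta=0$, and an *active triple* if in addition $g=0$. Put

$$\mathcal L_\nu=g+\nu\Delta .$$

Since several indices may be active, we allow $p\ge0$ copies of $(y,\gamma)$:

$$\boxed{\ \min_{x,\,y^j,\,\gamma^j} f(x)\quad\text{s.t.}\quad (x,y^j,\gamma^j)\in W,\quad \mathcal L_\nu(x,y^j,\gamma^j)\le0,\quad 1\le j\le p\ }\tag{LWPC$_\nu^p$}$$

For $p=1$ and $\nu\ge1$ the feasible set lies between those of MPCC and LWPC. The weight therefore does not affect the global equivalence in the convex case.

**Example 2.1** Let $f(x)=x$, $g(x,y)=y^2-3y-x$, $v_1=-y$ and $v_2=y-1$. The only KKT point of $Q(x)$ is $y=0$. Hence MPCC is equivalent to GSIP, and the solution is $\bar x=0$. On $W$ we have $\gamma_1=3-2y+\gamma_2$ and

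$$\mathcal L_\nu=-x+3(\nu-1)y-(2\nu-1)y^2+\nu\gamma_2 .$$

For $\nu=1$ and any $p\geq 1$, every local minimizer of the lifted problem has $x=-1$. For each $\nu>1$, the point with $x=y=\gamma_2=0$ is a local minimizer.

The reason is a simple identity. Along any $C^1$ curve on which $\nabla_y\mathcal L=0$ we have $D_yg\,\dot y=\gamma^\top D_yv\,\dot y$, and hence

$$\dot g=D_x\mathcal L\,\dot x-\gamma^\top\dot w,\qquad \dot{\mathcal L}_\nu=D_x\mathcal L\,\dot x+(\nu-1)\gamma^\top\dot w+\nu\, w^\top\dot\gamma .\tag{1}$$

On a curve of KKT triples, $\gamma_\ell>0$ forces $w_\ell$ to vanish locally, so that

$$\dot g=D_x\mathcal L\,\dot x.\tag{2}$$

Call a local solution of a finite problem *nondegenerate* if the linear independence constraint qualification (LICQ), strict complementarity and the second order sufficient condition hold.

**Proposition 2.2** *Let the data be $C^3$. Let $\bar z^j=(\bar x,\bar y^j,\bar\gamma^j)$, $1\le j\le p$, be active triples whose $\bar y^j$ are nondegenerate local maximizers of $Q(\bar x)$, with local value functions $\varphi_j$. Let $\bar x$ be a nondegenerate local minimizer of $f$ subject to $\varphi_j\le0$, $1\le j\le p$. Then the lifted point satisfies LICQ in $\mathrm{LWPC}^p_\nu$, and the following holds.*

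1. *For $\nu>1$ it is a nondegenerate local minimizer.*
2. *For $\nu=1$ every active constraint $v_\ell\le0$ has multiplier zero. The point is a local minimizer only if the matrices $K_j$ defined in the proof are copositive.*
3. *For $\nu<1$ it is not a local minimizer, unless no constraint $v_\ell\le0$ is active.*

*Proof* Fix $j$, let $A$ be the set of active lower level constraints, and let $I$ be its complement. By lower level nondegeneracy, $(x,\nabla_y\mathcal L,w_A,\gamma_I)$ are local $C^2$ coordinates. In them, the $j$th block of constraints reads

$$\nabla_y\mathcal L=0,\qquad w_A\ge0,\qquad\gamma_I\ge0,\qquad \psi_j(x,w_A,\gamma_I)\le0,$$

where $\psi_j$ is the restriction of $\mathcal L_\nu$ to $\nabla_y\mathcal L=0$. We have $\psi_j(x,0,0)=\varphi_j(x)$. By (1), the gradients of $\psi_j$ with respect to $w_A$ and $\gamma_I$ at $\bar z^j$ are $(\nu-1)\bar\gamma^j_A$ and $\nu\bar w^j_I$.

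LICQ now follows from the independence of the $\nabla\varphi_j(\bar x)$. If $\chi_j>0$ are the multipliers of the reduced problem, the multipliers of the three groups of inequalities are

$$(\nu-1)\chi_j\bar\gamma^j_A,\qquad \nu\chi_j\bar w^j_I,\qquad \chi_j.$$

This proves 3 and the first part of 2. For $\nu>1$ all of them are positive, so critical directions leave $w_A$ and $\gamma_I$ unchanged. The second order condition is then that of the reduced problem, which proves 1.

Finally let $\nu=1$, and let $K_j$ be the Jacobian of $\gamma_A$ with respect to $w_A$ at $\bar z^j$. By (1),

$$\psi_j(\bar x,t\omega,0)=\tfrac12t^2\,\omega^\top K_j\omega+o(t^2).$$

If $\omega^\top K_j\omega<0$ for some $\omega\ge0$, the constraint $\psi_j\le0$ can be made inactive arbitrarily close to the lifted point. Since $\chi_j>0$, the vectors $\nabla f(\bar x)$ and $\nabla\varphi_i(\bar x)$, $i\ne j$, are linearly independent. Hence $f$ can then be decreased feasibly. □

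## 3 Wolfe duality without convexity

We call the data *tame* if their restrictions to compact boxes are definable in one o-minimal expansion of the real field. All real analytic data and all semialgebraic data are tame. We use the following facts from [9, 10].

- **(T1)** Every point in the closure of a definable set is the limit of a definable curve in the set. A definable function on $(0,t_0)$ is $C^1$ and monotone on some $(0,t_1)$.
- **(T2)** A definable set is a finite union of *cells*. Each cell is, after a permutation of coordinates, the graph of a definable $C^2$ map on an open subset of some $\mathbb R^k$. A definable subset of $\mathbb R^k$ has either nonempty interior or dimension less than $k$. A definable family of nonempty sets over an open set has a $C^1$ selection on some nonempty open subset.
- **(T3)** Let $\Omega\subset\mathbb R^k$ be open and $B\subset\Omega\times\mathbb R^N$ be definable, with fibers $B_a$. Then $(\operatorname{cl}B)_a=\operatorname{cl}(B_a)$ for all $a\in\Omega$ outside a definable set of dimension less than $k$.

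Fact (T3) holds because a definable family of closed sets is closed over each piece of some finite definable partition of the base [9, Chap. 6, §2].

**Theorem 3.1** *Let $g$ and $v$ be tame, and let $\bar z=(\bar x,\bar y,\bar\gamma)$ be any KKT triple. For each $\varepsilon>0$, all $z\in W$ sufficiently close to $\bar z$ satisfy*

$$-\varepsilon\big(\Delta+\|x-\bar x\|\big)\ \le\ g(\bar x,\bar y)+D_x\mathcal L(\bar z)(x-\bar x)-g(x,y)\ \le\ \Delta+\varepsilon\big(\Delta+\|x-\bar x\|\big).\tag{3}$$

*Proof* Suppose not. Near $\bar z$, the points of $W$ that violate (3) form a definable set. By (T1) it contains a curve $z(t)$, $0<t<t_0$, with limit $z(0)=\bar z$, along which all coordinates and all $w_\ell$ are $C^1$ and monotone.

As the coordinates of $x$ are monotone, the length of $x([0,t])$ is at most $\sqrt n\,\|x(t)-\bar x\|$. Integrating (1) thus shows that the middle term of (3) equals

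$$\sum_{\ell=1}^s J_\ell(t)+o(1)\,\|x(t)-\bar x\|,\qquad J_\ell(t)=\int_0^t\gamma_\ell\,dw_\ell .$$

The functions $\gamma_\ell$ and $w_\ell$ are nonnegative and monotone, and $\gamma_\ell(0)w_\ell(0)=0$. There are three cases.

*Case 1: $\gamma_\ell(0)=w_\ell(0)=0$.* Both functions are nondecreasing, so $0\le J_\ell(t)\le\gamma_\ell(t)w_\ell(t)$.

*Case 2: $\gamma_\ell(0)>0=w_\ell(0)$.* Now $w_\ell$ is nondecreasing and $\gamma_\ell$ has a positive limit, so $J_\ell(t)=(1+o(1))\gamma_\ell(t)w_\ell(t)$.

*Case 3: $\gamma_\ell(0)=0<w_\ell(0)$.* Now $\gamma_\ell$ is nondecreasing, so
$$|J_\ell(t)|\le\gamma_\ell(t)\,|w_\ell(t)-w_\ell(0)|=o(1)\,\gamma_\ell(t)w_\ell(t).$$

Summation gives $-o(1)\Delta\le\sum_\ell J_\ell\le(1+o(1))\Delta$. Hence $z(t)$ satisfies (3) for small $t$, a contradiction. □

For fixed $x$, let $W(x)=\{(y,\gamma)\mid(x,y,\gamma)\in W\}$. Minimizing $\mathcal L_\nu$ over $W(x)$ is the weighted Wolfe dual of $Q(x)$ with primal feasibility constraints. The choice $\varepsilon=(\nu-1)/2$ in (3) gives local weak duality.

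**Corollary 3.2** *For tame data and $\nu>1$, every KKT pair $(\bar y,\bar\gamma)$ of $Q(x)$ is a local minimizer of $\mathcal L_\nu$ on $W(x)$. Near this pair, $\mathcal L_\nu\ge g(x,\bar y)+\frac{\nu-1}{2}\Delta$ holds on $W(x)$.*

**Remark 3.3** Exact stationarity is not essential. Fix $x$, and apply Theorem 3.1 to $g(y)-r^\top(y-\bar y)$ with parameter $r$. For feasible $y$ and $\gamma\ge0$ tending to $(\bar y,\bar\gamma)$, with residual $r=\nabla_y\mathcal L$, this yields

$$-o(\Delta+\|r\|)\le g(\bar y)-g(y)\le\Delta+o(\Delta+\|r\|).$$

Thus the familiar bound on the objective error by the duality gap holds asymptotically, with the same constant, at every KKT pair of a tame program.

The weight also matters in the converse direction. Classical converse duality requires a nonsingular Hessian of the Lagrangian [19]. For $\nu=1$ some such assumption is needed even in convex problems.

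**Example 3.4** Let $g=y_1$, $v_1=y_1-3$ and $v_2=\|y\|^2-4$. Near $\bar y=(0,1)$, $\bar\gamma=(1,0)$, stationarity forces $\gamma=(1,0)$, so that $\mathcal L=3$. This pair is a local minimizer of $\mathcal L$ on $W(x)$, but the optimal value is $2$.

**Theorem 3.5** *Fix $x$. Let $-g(x,\cdot)$ and all $v_\ell(x,\cdot)$ be convex and real analytic on $\mathbb R^m$, and let $Y(x)$ be compact with a Slater point. For $\nu>1$, the local minimizers of $\mathcal L_\nu$ on $W(x)$ are exactly the KKT pairs.*

*Proof* We suppress $x$. KKT pairs are minimizers by ordinary weak duality. Conversely, let $(\bar y,\bar\gamma)$ be a local minimizer, put $\delta(y)=-\bar\gamma^\top v(y)$, and assume $\delta(\bar y)>0$.

For $t\in[0,1]$ let $\vartheta(t)$ and $S(t)$ be the optimal value and the solution set of
$$\max\{g+(1-t)\delta\mid y\in Y\}.$$
Since $\delta\ge0$ on $Y$, we have $\vartheta(t)\le\vartheta(0)$. The convex set $S(0)$ contains $\bar y$ and consists of unconstrained maximizers of $\mathcal L(\cdot,\bar\gamma)$. Hence $S(0)\times\{\bar\gamma\}\subset W(x)$, and there $\mathcal L_\nu=\vartheta(0)+(\nu-1)\delta$.

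On $S(0)$ the concave functions $g$ and $\delta$ have constant sum, so they are affine. Local minimality therefore puts $\bar y$ in the convex set $C$ of minimizers of $\delta$ on $S(0)$.

Choose $y_t\in S(t)$ for $t>0$. From
$$g(y_t)+(1-t)\delta(y_t)\ge\vartheta(0)-t\delta(\bar y)\quad\text{and}\quad g(y_t)+\delta(y_t)\le\vartheta(0)$$
we get $\delta(y_t)\le\delta(\bar y)$. Along a sequence $t\to0$, the $y_t$ thus converge to some $y'\in C$.

Take $\hat y$ in the relative interior of $C$, arbitrarily close to $\bar y$. The functions $g$, $\delta$, and every $v_\ell$ with $v_\ell(\hat y)=0$, are constant on $C$. An analytic function that is constant on a segment is constant on its line (cf. [24]). A finite convex or concave function that is constant on a line is constant on all parallel lines [23, Sect. 8]. These functions are therefore invariant under translation by $\hat y-y'$. It follows that $\hat y_t=y_t+\hat y-y'$ lies in $S(t)$ for small $t$ in the sequence, and $\hat y_t\to\hat y$.

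Let $\mu_t$ be a KKT multiplier at $\hat y_t$ for the problem with parameter $t$, and let $y^0$ be a Slater point. By convexity,
$$0\ge\mu_t^\top v(y^0)\ge D\big(g+(1-t)\delta\big)(\hat y_t)\,(y^0-\hat y_t)\to0,$$
so $\mu_t\to0$. The pairs $(\hat y_t,(1-t)\bar\gamma+\mu_t)$ belong to $W(x)$ and converge to $(\hat y,\bar\gamma)$. Their objective values are

$$\vartheta(t)+(\nu-1)(1-t)\delta(y_t)<\vartheta(0)+(\nu-1)\delta(\bar y)=\mathcal L_\nu(\bar y,\bar\gamma).$$

This contradicts local minimality. □

## 4 Lifting without the reduction ansatz

We return to variable $x$ and perturb only the objective, writing $f_c(x)=f(x)-c^\top x$.

**Assumption 4.1** The data $f,g,v$ are tame, and the mapping $x\mapsto Y^+(x)=\{y\in Y(x)\mid g(x,y)\ge0\}$ is locally bounded.

For $x\in M$, the set $Y^+(x)$ consists of the active indices. Let $V(x)$ be the set of vectors $\nabla_x\mathcal L(z)$, where $z$ runs through the active triples over $x$.

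**Definition 4.2** A point $\bar x\in M$ is *qualified* if the following conditions hold.

- **(Q1)** The system $v(\bar x,\cdot)\le0$ satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) at each $y\in Y^+(\bar x)$.
- **(Q2)** $0\notin\operatorname{conv}V(\bar x)$.

Both conditions are of first order. They allow nonisolated lower level maximizers, nonunique multipliers and singular Hessians.

**Theorem 4.3** *Under Assumption 4.1 there is a Lebesgue null set $E\subset\mathbb R^n$ with the following property. Let $c\notin E$, and let $\bar x$ be a qualified local minimizer of $f_c$ on $M$. Then there are $p\le n$ active triples $\bar z^j=(\bar x,\bar y^j,\bar\gamma^j)$, with linearly independent vectors $\nabla_x\mathcal L(\bar z^j)$, and numbers $\chi_j>0$ such that*

$$\nabla f_c(\bar x)+\sum_{j=1}^p\chi_j\nabla_x\mathcal L(\bar z^j)=0.\tag{4}$$

*For every $\nu>1$, the lifted point is a KKT point and a local minimizer of $\mathrm{LWPC}^p_\nu$ with objective $f_c$. More precisely, there is $\kappa>0$ such that all nearby feasible points satisfy*

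$$f_c(x)\ge f_c(\bar x)+\kappa\Big(\|x-\bar x\|^2+\sum_{j=1}^p\Delta(x,y^j,\gamma^j)\Big).\tag{5}$$

The proof needs three lemmas. The first is the optimality condition of [16], which here follows quickly from Theorem 3.1. By $\operatorname{cone}V$ we mean the set of finite nonnegative combinations of elements of $V$, including $0$.

**Lemma 4.4** *Under Assumption 4.1, every qualified local minimizer $\bar x$ of $f_c$ on $M$ satisfies $-\nabla f_c(\bar x)\in\operatorname{cone}V(\bar x)$.*

*Proof* By (Q1) and the compactness of $Y^+(\bar x)$, the set $V(\bar x)$ is compact. If the claim fails, (Q2) implies $0\notin\operatorname{conv}(\{\nabla f_c(\bar x)\}\cup V(\bar x))$. Hence some direction $u$ has a negative inner product with $\nabla f_c(\bar x)$ and with all elements of $V(\bar x)$.

Then $x_t=\bar x+tu\notin M$ for small $t>0$, and $Q(x_t)$ has a global maximizer $y_t$ with $g(x_t,y_t)>0$. Along a sequence $t\to0$, the $y_t$ converge to a point of $Y^+(\bar x)$. By (Q1) they have bounded KKT multipliers, so a subsequence of the KKT triples converges to an active triple $\bar z$. The left inequality in (3) gives

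$$g(x_t,y_t)\le tD_x\mathcal L(\bar z)u+o(t)<0,$$

a contradiction. □

The error term $\varepsilon\|x-\bar x\|$ in (3) is too large at minimizers with only quadratic growth. The next lemma replaces it by a term that vanishes along a manifold.

Fix a bounded open box $U\subset\mathbb R^n$, and a bounded open box $R\subset\mathbb R^m$ containing $Y^+(x)$ for all $x\in U$. The sets $M\cap U$ and $W_0=W\cap(U\times R\times\mathbb R^s)$ are definable. Consider a cell

$$\Gamma=\{(a,h(a))\mid a\in\Omega\}\subset M\cap U,\qquad \Omega\subset\mathbb R^k\text{ open}.$$

For $x=(a,b)$ with $a\in\Omega$, put $d=b-h(a)\in\mathbb R^{n-k}$.

**Lemma 4.5** *There is a definable set $\Omega'\subset\Omega$ with $\dim(\Omega\setminus\Omega')<k$ such that every active triple $\bar z$ over a point $\bar x=(\bar a,h(\bar a))$, $\bar a\in\Omega'$, has the following properties.*

1. *$\nabla_x\mathcal L(\bar z)$ is normal to $\Gamma$ at $\bar x$.*
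2. *For each $\varepsilon>0$, all $z\in W$ sufficiently close to $\bar z$ satisfy*

$$g+\Delta\ge D_b\mathcal L(\bar z)\,d-\varepsilon(\Delta+\|d\|).\tag{6}$$

*Proof* The set of $a$ over which some active triple violates 1 is definable. If it had interior points, (T2) would give a $C^1$ family of such triples over an open set. On this family $g=0$, so (2) shows that $D_x\mathcal L$ annihilates the tangent spaces of $\Gamma$, a contradiction. Hence the set has dimension less than $k$.

For 2, consider the definable set

$$B=\{(z,\varepsilon)\in W_0\times(0,\infty)\mid a\in\Omega,\ \ g+\Delta<D_b\mathcal L(z)\,d-\varepsilon(\Delta+\|d\|)\}$$

as a family over $a\in\Omega$. Let $\bar z$ be an active triple over $(\bar a,h(\bar a))$. Within the fiber $a=\bar a$ we have $x-\bar x=(0,d)$. The right inequality in (3) and the continuity of $D_b\mathcal L$ therefore show that, for every $\varepsilon>0$, the point $(\bar z,\varepsilon)$ is not in the closure of this fiber of $B$.

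If $\bar a$ avoids the exceptional set in (T3), then $(\bar z,\varepsilon)\notin\operatorname{cl}B$ for every $\varepsilon>0$. Using the continuity of $D_b\mathcal L$ once more gives (6). □

**Lemma 4.6** *Let $V\subset\mathbb R^q$. Let $N(V)$ consist of those vectors in $\operatorname{cone}V$ that are not a combination, with strictly positive coefficients, of a basis of $\mathbb R^q$ taken from $V$. Then $N(V)$ is a null set. For $q=0$ it is empty.*

*Proof* Let $V_0$ be a countable dense subset of $V$. The convex sets $\operatorname{cone}V_0$ and $\operatorname{cone}V$ have the same closure, so they differ by a null set. By Carathéodory's theorem, each vector in $\operatorname{cone}V_0$ is a strictly positive combination of linearly independent elements of $V_0$. The vectors that use fewer than $q$ elements lie in countably many proper subspaces. □

*Proof of Theorem 4.3* It suffices to construct $E$ for minimizers in one box $U$, since countably many boxes cover $\mathbb R^n$.

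*Step 1: The exceptional set.* Decompose $M\cap U$ into cells and apply Lemma 4.5 to each. Then decompose the lower dimensional exceptional parts and repeat. After finitely many rounds, each point of $M\cap U$ lies over the set $\Omega'$ of one of finitely many cells $\Gamma\subset M\cap U$.

Fix such a cell and put $q=n-k$. Its normal vectors at $(a,h(a))$ are $(-Dh(a)^\top\zeta,\zeta)$, $\zeta\in\mathbb R^q$. Define the $C^1$ map

$$\Psi:\Omega\times\mathbb R^q\to\mathbb R^n,\qquad \Psi(a,\zeta)=\nabla f(a,h(a))+(-Dh(a)^\top\zeta,\ \zeta).$$

The point $(a,h(a))$ is critical for $f_c|_\Gamma$ exactly when $c=\Psi(a,\zeta)$ for some $\zeta$, and then $\zeta=-\nabla_bf_c$. If $\zeta$ is replaced by the variable $c_b=\nabla_bf+\zeta$, the map becomes

$$(a,c_b)\mapsto\big(\nabla_a[f(a,h(a))]-Dh(a)^\top c_b,\ c_b\big).$$

Thus $D\Psi$ is nonsingular exactly when the Hessian of $a\mapsto f_c(a,h(a))$ is. By Sard's theorem, the critical values of $\Psi$ form a null set.

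Let $V_b(a)\subset\mathbb R^q$ be the set of $b$-components of $V(a,h(a))$. The set $\{(a,\zeta)\mid\zeta\in N(V_b(a))\}$ is definable, hence measurable. By Lemma 4.6 and Fubini's theorem it is null, and so is its image under $\Psi$. Let $E$ be the union of these two null sets over all cells.

*Step 2: The choice of the triples.* Let $c\notin E$, and let $\bar x=(\bar a,h(\bar a))$, $\bar a\in\Omega'$, be a qualified local minimizer. As $\Gamma\subset M$, the point $\bar x$ is a local minimizer of $f_c|_\Gamma$ with nonsingular Hessian. For some $\kappa_1>0$ and all $a$ near $\bar a$,

$$f_c(a,h(a))\ge f_c(\bar x)+\kappa_1\|(a,h(a))-\bar x\|^2 .\tag{7}$$

If $q=0$, this proves the theorem with $p=0$. Let $q\ge1$. By Lemma 4.4, the vector $\zeta=-\nabla_bf_c(\bar x)$ lies in $\operatorname{cone}V_b(\bar a)$, and by Step 1 it is not in $N(V_b(\bar a))$. Hence there are $p=q$ active triples $\bar z^j$ such that the vectors $\zeta_j=\nabla_b\mathcal L(\bar z^j)$ form a basis of $\mathbb R^q$ and

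$$\zeta=\sum_j\chi_j\zeta_j,\qquad\chi_j>0.$$

Normal vectors of $\Gamma$ are determined by their $b$-components, so part 1 of Lemma 4.5 gives (4).

The KKT conditions of $\mathrm{LWPC}_\nu^p$ follow from (4). In block $j$, take the multiplier $\chi_j$ for $\mathcal L_\nu\le0$, zero for $\nabla_y\mathcal L=0$, $(\nu-1)\chi_j\bar\gamma^j$ for $v\le0$, and $\nu\chi_j\bar w^j$ for $\gamma\ge0$.

*Step 3: Growth.* Let $0<\varepsilon\le(\nu-1)/2$. Consider a feasible point of $\mathrm{LWPC}_\nu^p$ close to the lifted point, with gaps $\Delta_j$. The constraints $\mathcal L_\nu\le0$ and (6) yield

$$r_j:=\varepsilon\|d\|-\zeta_j^\top d\ \ge\ \tfrac{\nu-1}{2}\,\Delta_j\ \ge0 .\tag{8}$$

Since the $\zeta_j$ form a basis, there is a constant $C$, independent of $\varepsilon$, with

$$\|d\|\le C\sum_j|\zeta_j^\top d|\le C\sum_jr_j+Cp\,\varepsilon\|d\| .$$

For small $\varepsilon$ this gives $\|d\|\le2C\sum_jr_j$. By the mean value theorem, for $x$ close to $\bar x$,

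$$f_c(x)-f_c(a,h(a))\ge-\zeta^\top d-\varepsilon\|d\|=\sum_j\chi_jr_j-\varepsilon\Big(1+\sum_j\chi_j\Big)\|d\| .$$

If $\varepsilon$ was chosen small enough, the right-hand side is at least $\frac12\min_j\chi_j\sum_jr_j$. In view of (8), it is then at least $\kappa_2(\|d\|+\sum_j\Delta_j)$ for some $\kappa_2>0$. Adding (7) proves (5). □

A converse holds when the lower level solutions are isolated and their multipliers are unique. The argument is the standard one for KKT reformulations (cf. [5]).

**Corollary 4.7** *Let Assumption 4.1 hold, and let $c\notin E$ and $\nu>1$. Let $\bar x\in M$ satisfy (Q2) and have finitely many active indices, at each of which LICQ holds. Then $\bar x$ is a local minimizer of $f_c$ on $M$ if and only if, for some $p\le n$, active triples over $\bar x$ form a local minimizer of $\mathrm{LWPC}_\nu^p$ with objective $f_c$.*

*Proof* One direction is Theorem 4.3. For the other, each $\bar y^j$ is a strict local maximizer of $Q(\bar x)$. By LICQ, for $x\to\bar x$ there are local maximizers of $Q(x)$ converging to $\bar y^j$, and their multipliers converge to $\bar\gamma^j$. If $x\in M$, these triples satisfy $\mathcal L_\nu=g\le0$. Thus every $x\in M$ near $\bar x$ lifts to a feasible point near the given one. □

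## 5 Lifting in the degenerate case

Condition (Q2) can be enforced by a generic right-hand side.

**Lemma 5.1** *Let the data be tame. For all $\beta\in\mathbb R$ outside a countable set, the constraint $g\le\beta$ satisfies (Q2) at every feasible point.*

*Proof* Restrict $x$ and $y$ to bounded open boxes. By Carathéodory's theorem, it suffices to consider those $\beta$ for which there are KKT triples $z^0,\dots,z^n$ over a common $x$, all with $g=\beta$, such that $0\in\operatorname{conv}\{\nabla_x\mathcal L(z^j)\}$.

These $\beta$ form a definable set. If it were infinite, it would contain an interval, and by (T2) the triples could be chosen as $C^1$ functions of $\beta$ on a subinterval. Then (2) gives $D_x\mathcal L(z^j)\dot x=1$ for all $j$, which is impossible. The set is therefore finite, and countably many boxes suffice. □

To remove (Q1), we use the symmetric description from [7, Sect. 6]. Put $\sigma_0=g$, $\sigma_\ell=-v_\ell$, $\sigma=\min_{0\le\ell\le s}\sigma_\ell$, and

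$$\widetilde M=\{x\mid\sigma(x,y)\le0\text{ for all }y\in\mathbb R^m\}.$$

This set contains $M$. It is the closure of $M$ if $Y$ is locally bounded and the symmetric MFCQ holds [12].

The set $\widetilde M$ is itself described by the semi-infinite constraint $\tau\le0$ for all $(y,\tau)$ with $\tau\le\sigma_\ell(x,y)$, $0\le\ell\le s$. This index set satisfies MFCQ everywhere, since $\tau$ can be decreased. With $\widetilde{\mathcal L}=\sum_\ell\lambda_\ell\sigma_\ell$, each block of its weighted lifting reads

$$\nu\widetilde{\mathcal L}\le(\nu-1)\tau,\qquad\nabla_y\widetilde{\mathcal L}=0,\qquad\tau\le\sigma_\ell\ \ (0\le\ell\le s),\qquad\lambda\ge0,\qquad\sum_\ell\lambda_\ell=1 .$$

We denote the resulting problem by $\widetilde P^p_\nu$. For $\nu=p=1$ the variable $\tau$ can be eliminated, and one recovers the problem $\widetilde P$ of [7].

Assumption 4.1 carries over to this description, because $\{y\mid\sigma(x,y)\ge0\}=Y^+(x)$. Condition (Q2) says that $0$ is not in the convex hull of the vectors $\nabla_x\widetilde{\mathcal L}$ at active triples, which follows from the symmetric MFCQ. Theorem 4.3 and Lemma 5.1 give the following result.

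**Corollary 5.2**

1. *Under Assumption 4.1, for almost every $c$, each local minimizer of $f_c$ on $\widetilde M$ that satisfies the symmetric MFCQ lifts to a local minimizer of $\widetilde P_\nu^p$, for some $p\le n$ and all $\nu>1$.*
2. *Let the data be tame, and let $x\mapsto\{y\mid\sigma(x,y)\ge\beta\}$ be locally bounded for every $\beta$. For all but countably many $\beta$, the problem with data $\sigma_\ell-\beta$ has the property in 1 at all of its local minimizers, without any constraint qualification.*

## 6 Examples

### 6.1 A continuum of active indices

Let $x=(x',x_3)\in\mathbb R^2\times\mathbb R$ and $y\in\mathbb R^2$, and consider

$$\min_x\ x_3-c^\top x'\quad\text{s.t.}\quad y^\top x'+\|y\|^4\le x_3\ \text{ for all } y \text{ with } \|y\|^2\le1 .$$

Here $M=\{x\mid x_3\ge1+\|x'\|\}$. For every $\|c\|<1$ the solution is $\bar x=(0,0,1)$, and the whole unit circle is active, with $\gamma=2$. The lower level problem is nonconvex, and no small change of the objective restores the reduction ansatz.

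Choose three unit vectors $\bar y^j$ whose convex hull contains $c$ in its interior. Stationarity reads $x'=2(\gamma^j-2\|y^j\|^2)y^j$. As two of the $y^j$ are linearly independent, it forces $x'=0$ and $\gamma^j=2\|y^j\|^2$ near the lifted point. With $w_j=1-\|y^j\|^2\ge0$, the remaining constraints are

$$x_3\ge1+2(\nu-1)w_j-(2\nu-1)w_j^2,\qquad j=1,2,3.$$

The lifted point is a local minimizer exactly when $\nu>1$.

### 6.2 Smoothness cannot replace tameness

Define the $C^\infty$ function
$$\eta(t)=e^{-1/t}\big(\sin^2(1/t)+e^{-1/t}\big)\ \text{ for }t>0,\qquad\eta(t)=0\ \text{ for }t\le0.$$
Let $f=x$, $g=-x-\int_0^y\eta$, $v_1=-y$ and $v_2=y-1$. The only KKT pair is $y=0$, $\gamma=0$, and $\bar x=0$ is a qualified minimizer of $f_c$ for all $c<1$.

The points with $x=0$, $y=1/(k\pi)$ and $\gamma=(\eta(y),0)$ lie in $W$ and converge to the active triple. At these points

$$\mathcal L_\nu=\nu y\,\eta(y)-\int_0^y\eta\ \le\ \nu e^{-2k\pi}-\frac{\pi}{2}\,\frac{e^{-(k+1)\pi}}{((k+1)\pi)^2}<0$$

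for large $k$. The conclusions of Corollary 3.2 and Theorem 4.3 thus fail for every weight.

### 6.3 The upper level hypotheses

In the next two examples $s=0$, so that the lifted problem coincides with MPCC.

Let $g=x_2+x_1y^2-y^4$ and $f=-x_2-x_1^3$. Then $M=\{x\mid x_2\le-\max\{x_1,0\}^2/4\}$, and $\bar x=0$ is a qualified strict local minimizer. However, the points $x=(t,0)$, $y=0$ are feasible in the lifted problem, and they have $f<0$ for $t>0$. The exceptional set $E$ therefore cannot be omitted.

Let $g=x^2y^2-y^4$ and $f=0$. Then $M=\{0\}$, while $(x,y)=(x,0)$ is feasible in the lifted problem for all $x$. The lifting loses the minimizer for every $c\ne0$, so (Q2) cannot be omitted either.

## 7 Conclusions

Convexity is what allows the Wolfe lifting to work with the weight $\nu=1$. For tame data, any larger weight gives local weak duality at every lower level KKT pair. Under local boundedness, it also preserves all qualified local minimizers for almost every linear perturbation of the objective. The modification adds no variables or constraints to a block of LWPC. Under the reduction ansatz it turns nondegenerate minimizers into nondegenerate minimizers, to which the usual local convergence theory of SQP methods applies.

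Outside that case we do not claim a constraint qualification for the lifted problem. Our proofs also do not estimate the neighborhoods involved, which may shrink as $\nu$ decreases to $1$. How to find the relevant active indices, and how the weight affects numerical performance, remain to be studied.
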